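\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\eps{\varepsilon}
\def\pf{\mathsf{PF}}
\def\ib{\mathsf{IB}}
\def\kl{D_{\mathsf{KL}}}
\def\lmin{\lambda_{\min}}
\newcommand{\markov}{\mathrel\multimap\joinrel\mathrel-\mspace{-9mu}\joinrel\mathrel-}
\allowdisplaybreaks

\begin{document}

\title{The Privacy Funnel Near Perfect Privacy:\\ An Asymptotically Sharp Spectral Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy funnel $\pf(r)$ is the least information about a private variable $Y$ that leaks when $r$ nats about a correlated variable $X$ are released. On finite alphabets, it vanishes for some $r>0$ exactly when the smallest principal inertia component $\lambda$ of $(X,Y)$ is zero. We determine how small it can be when $\lambda$ is positive. For all finite alphabets and all marginals, we prove that
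\[
\pf(r)\ge \lambda\int_0^r\min\{1,\kappa e^s\}\,\mathrm{d}s,
\]
where $\kappa>0$ depends only on $\lambda$, and $\kappa\sim\lambda\log(1/\lambda)$ as $\lambda\to0$. For each $r$ we construct sources that attain this bound up to a universal constant, and up to a factor $1+o(1)$, uniformly in $r$, as $\lambda\to0$. In particular, the smallest possible slope of the privacy funnel at the origin is $(1+o(1))\lambda^2\log(1/\lambda)$.

We also find the smallest possible slope when mutual information is replaced by other $f$-informations. For the Hellinger divergence of order $\alpha$, it is $\lambda^2$ for $0<\alpha<1$ and $\lambda^{1+|\alpha-2|}$ for $\alpha>1$, up to constants depending on $\alpha$. For total variation it is exactly $\max\{2\lambda-1,0\}$.
\end{abstract}

\tableofcontents

\section{Introduction}
Releasing data usually reveals something about attributes that are correlated with it. The \textit{privacy funnel} ($\pf$) \cite{MSFM} quantifies the part of this leakage that no release mechanism can avoid. Let $X$ be the data and $Y$ a private attribute, with a joint distribution $P_{XY}$ on finite alphabets. A representation $T$ is generated from $X$, and one defines
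\begin{equation}\label{eq:PF}
\pf(r)\coloneqq\inf\big\{I(Y;T):\ Y\markov X\markov T,\ I(X;T)\ge r\big\},\qquad 0\le r\le H(X).
\end{equation}
Maximizing $I(Y;T)$ under an upper bound on $I(X;T)$ gives instead the \textit{information bottleneck} ($\ib$) \cite{TPB}.

Asoodeh and Calmon \cite{AC} studied the two problems together and extended them to other measures of information. They give two general lower bounds on $\pf$ \cite[Theorems 1, 3 and 4]{AC}. The first, $\pf(r)\ge r-H(X|Y)$, says nothing for $r\le H(X|Y)$. The second is
\begin{equation}\label{eq:linear}
\frac{\pf(r)}{r}\ \ge\ \pf'(0)=\inf_{Q_X\neq P_X}\frac{\kl(Q_Y\|P_Y)}{\kl(Q_X\|P_X)},
\end{equation}
where $Q_Y$ is the output of $P_{Y|X}$ on input $Q_X$. They point out that this infimum is hard to evaluate, and their explicit estimate of it is an upper bound.

Whether $\pf'(0)$ vanishes is a question of linear algebra. Let
\begin{equation}\label{eq:lmin}
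\lmin=\lmin(P_{XY})\coloneqq\min_{u:\X\to\R,\ u\ne0}\frac{\E\big[\E[u(X)|Y]^2\big]}{\E[u(X)^2]}.
\end{equation}
This is the \textit{smallest principal inertia component}, with the convention that it is zero when $|\X|>|\Y|$. It is computed by one singular value decomposition, and $1-\lmin$ is the largest minimum mean-squared error (MMSE) of a unit-variance function of $X$ given $Y$. It is known \cite{CMM,PIC} that $\pf'(0)\le\lmin$. It is also known that \textit{perfect privacy}, meaning $\pf(r)=0$ for some $r>0$, is equivalent to $\lmin=0$ and to $\pf'(0)=0$; see also \cite[Theorem 2]{AC}.

In this paper we ask how far this criterion can be made quantitative: if $\lmin\ge\lambda$, how small can $\pf(r)$ be? It is not clear in advance that the answer is positive, since the alphabets are arbitrary and $\chi^2$-divergence can exceed relative entropy by any factor. The corresponding statement for $\ib$ is false, in that $\ib'(0)$ can be close to one while all principal inertia components are close to zero (Example~\ref{ex:subset}). Our contributions are as follows.
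\begin{itemize}
\item We prove a \textit{reverse} strong data processing inequality that depends on $P_{XY}$ only through $\lambda$ (Theorem~\ref{thm:reverse}). It gives $\pf(r)\ge\lambda G_\kappa(r)$, where
\begin{equation}\label{eq:G}
G_\kappa(r)\coloneqq\int_0^r\min\{1,\kappa e^s\}\,\mathrm{d}s=
\begin{cases}\kappa(e^r-1),& r\le\log\frac1\kappa,\\[2pt] r-\log\frac1\kappa+1-\kappa,& r\ge\log\frac1\kappa.\end{cases}
\end{equation}
One may take $\kappa=\frac{\lambda}{12}\log\frac{3}{e\lambda}$ for every $\lambda\in(0,1]$, and $\kappa\sim\lambda\log\frac1\lambda$ as $\lambda\to0$.

\item For each $r$ we construct sources that attain this bound up to a factor $1+o(1)$ as $\lambda\to0$, uniformly in $r$, and up to a universal constant for all $\lambda$ (Theorem~\ref{thm:main}). The worst-case slope at the origin is $(1+o(1))\lambda^2\log\frac1\lambda$, and ternary alphabets already attain it.

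\item For the $f$-information funnels of \cite[Section III-D]{AC}, we find the worst-case slope up to constants for every Hellinger divergence (Theorem~\ref{thm:hellinger}), and exactly for total variation (Theorem~\ref{thm:TV}). In the latter case a positive bound exists if and only if $\lambda>\frac12$.
\end{itemize}

\subsection{Related Work}
The closest work is that of Calmon, Makhdoumi and M\'edard \cite{CMM} and its extension \cite{PIC}, which established the facts about $\lmin$ quoted above. Perfect privacy is studied further in \cite{ADAL,RG,CST}. Wang et al.\ \cite{Wang} bound the privacy-utility trade-off by principal inertia components when both privacy and utility are measured by $\chi^2$-information. Computing the Shannon funnel \eqref{eq:PF} is NP-hard \cite{BV}. We know of no earlier positive lower bound on $\pf'(0)$ or on $\pf(r)$ in terms of $\lmin$ alone.

Replacing the infimum in \eqref{eq:linear} by a supremum gives the strong data processing constant \cite{AGKN}. Its known upper bounds in terms of the largest principal inertia component \cite{Raginsky,MZ} involve $p_*=\min_xP_X(x)$. Comparing relative entropy with $\chi^2$-divergence in the same way gives a lower bound on $\pf'(0)$ of order $\lmin\, p_*\log(1/p_*)$, which tends to zero as the alphabet grows. Non-linear inequalities in the forward direction appear in \cite{CPW}. Belzig, Gao, Smith and Wu \cite{BGSW} study the infimum over \textit{both} arguments of the divergence. They show that it is zero for every non-unitary quantum channel whose output dimension is at most its input dimension. Here the second argument is fixed. The reverse data processing inequalities of \cite{PJL} concern a different question, in which the channel is chosen to suit the two distributions.

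Three ingredients below have precedents. One part of our construction is an observation that is independent of every coordinate of a random vector but informative about the whole, as in \cite{RRG}. Another adds a rare component to make an approximate identity between distributions exact, as in work on exact common information \cite{KLE}. Finally, the lower bound in Theorem~\ref{thm:TV} is a version, for Markov kernels, of Nikolski's estimate on inverses in convolution algebras \cite{Nikolski}.

\subsection{Notation}
All alphabets are finite and logarithms are natural. A \textit{source} is a joint distribution $P_{XY}$ with $|\X|\ge2$, from which letters of probability zero have been discarded. We write $\bar a=1-a$, $a_+=\max\{a,0\}$, $a\wedge b=\min\{a,b\}$ and $[n]=\{1,\dots,n\}$. The conditional expectation operator is $Ku(y)\coloneqq\E[u(X)|Y=y]$. To a distribution $Q_X$ we associate the likelihood ratios
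\[
L\coloneqq\frac{Q_X}{P_X},\qquad F\coloneqq\frac{Q_Y}{P_Y}=KL.
\]
Unless otherwise indicated, expectations are under $P_{XY}$, and $L$ and $F$ stand for $L(X)$ and $F(Y)$ inside them. We use the functions
\[
\phi(t)\coloneqq t\log t-t+1,\qquad
\Lambda(t)\coloneqq\begin{cases}t,&0\le t\le1,\\ 1+\log t,&t\ge1.\end{cases}
\]
Thus $\kl(Q_X\|P_X)=\E[\phi(L)]$, $\kl(Q_Y\|P_Y)=\E[\phi(F)]$, and $G_\kappa(r)=\Lambda(\kappa e^r)-\kappa$ for $\kappa\in(0,1]$.

\section{The Worst-Case Privacy Funnel}\label{sec:main}
In this section we state the main result, and then the inequality and the construction on which it rests. The proofs are in Appendix~\ref{app:main}.

\begin{definition}
For $\lambda\in(0,1]$ and $r\ge0$, let $\pf_\lambda(r)$ be the infimum of $\pf(r)$ over all sources with $\lmin\ge\lambda$ and $H(X)\ge r$.
\end{definition}

By definition, $\pf_\lambda$ is the best lower bound on the privacy funnel that can be deduced from $\lmin\ge\lambda$.

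\begin{theorem}[Worst-case privacy funnel]\label{thm:main}
There are functions $\kappa_-,\kappa_+:(0,1]\to(0,1]$ such that
\[
\lambda\,G_{\kappa_-(\lambda)}(r)\ \le\ \pf_\lambda(r)\ \le\ \lambda\,G_{\kappa_+(\lambda)}(r)\qquad\text{for all }\lambda\in(0,1]\text{ and }r\ge0.
\]
They satisfy $\kappa_-(\lambda)\ge\frac{\lambda}{12}\log\frac{3}{e\lambda}$ for all $\lambda$, and
\[
\lim_{\lambda\to0}\frac{\kappa_-(\lambda)}{\lambda\log\frac1\lambda}=\lim_{\lambda\to0}\frac{\kappa_+(\lambda)}{\lambda\log\frac1\lambda}=1.
\]
\end{theorem}

From \eqref{eq:G} we have $G_\kappa\le G_{\kappa'}\le\frac{\kappa'}{\kappa}G_\kappa$ whenever $\kappa\le\kappa'$. Hence the ratio of $\pf_\lambda(r)$ to $\lambda G_{\lambda\log(e/\lambda)}(r)$ lies between two positive universal constants for all $\lambda$ and all $r>0$. It tends to one as $\lambda\to0$, uniformly in $r$. The two branches of \eqref{eq:G} give two regimes. With $r_0=\log\frac1\lambda-\log\log\frac1\lambda$,
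\[
\pf_\lambda(r)=(1+o(1))\times\begin{cases}(e^r-1)\,\lambda^2\log\frac1\lambda,& r\le r_0,\\[2pt] \lambda\,(r-r_0+1),& r\ge r_0.\end{cases}
\]
Since $\pf'(0)=\inf_{r>0}\pf(r)/r$ and $\inf_{r>0}G_\kappa(r)/r=\kappa$, we also obtain the worst case of the linear bound \eqref{eq:linear}.

\begin{corollary}\label{cor:slope}
The infimum of $\pf'(0)$ over all sources with $\lmin\ge\lambda$ is at least $\frac{\lambda^2}{12}\log\frac{3}{e\lambda}$, and equals $(1+o(1))\lambda^2\log\frac1\lambda$ as $\lambda\to0$.
\end{corollary}

This is a stability version of the perfect privacy criterion. Suppose that a representation with $I(X;T)>0$ leaks $I(Y;T)\le\eps I(X;T)$. Then some unit-variance function of $X$ has MMSE at least
\[
1-(1+o(1))\sqrt{2\eps/\log(1/\eps)}
\]
given $Y$, as $\eps\to0$, and the constant $2$ cannot be lowered.

\subsection{A Reverse Strong Data Processing Inequality}
The lower bound in Theorem~\ref{thm:main} holds for each posterior distribution separately.

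\begin{theorem}\label{thm:reverse}
Let $\lmin\ge\lambda>0$. Choose $\eta\in(0,1]$, put $M=(1+2\eta)/\lambda$, and suppose that $k>0$ satisfies
\begin{equation}\label{eq:kcond}
k+\frac{3\Lambda(k)}{\eta^2}\le\log M-1.
\end{equation}
Then, with $\kappa=k/M$, every $Q_X$ satisfies
\begin{equation}\label{eq:reverse}
\kl(Q_Y\|P_Y)\ \ge\ \lambda\,G_\kappa\big(\kl(Q_X\|P_X)\big).
\end{equation}
Consequently, $I(Y;T)\ge\lambda G_\kappa(I(X;T))$ whenever $Y\markov X\markov T$.
\end{theorem}

The proof treats the values of $L$ above and below $M$ separately. Large values cannot be cancelled at the output, because $K$ has non-negative entries. The next lemma makes this precise.

\begin{lemma}[Large values]\label{lem:large}
Let $\lmin\ge\lambda$ and $\pi\coloneqq P_{X|Y}(X|Y)$. Then $\E[\pi|X]\ge\lambda$, and every non-decreasing $\tau:[0,\infty)\to[0,\infty)$ satisfies
\begin{equation}\label{eq:large1}
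\E[F\tau(F)]\ge\E[L\,\tau(\pi L)].
\end{equation}
If $\tau=(\tau_0-c)_+$, where $c\ge0$ and $\tau_0$ is non-negative, non-decreasing and concave, then
\begin{equation}\label{eq:large2}
\E[F\tau(F)]\ge\E\big[L\,(\lambda\tau_0(L)-c)_+\big].
\end{equation}
\end{lemma}

Moderate values of $L$ can be cancelled, since mass placed on rare letters can fill a deficit created by common ones. To bound this effect, we apply \eqref{eq:lmin} to a function of $L$ that is linear up to $M$ and grows like a square root afterwards. The square of its tail then pays for the mass available for cancellation.

\begin{lemma}[Moderate values]\label{lem:moderate}
Let $\lmin\ge\lambda$, $M\ge2$ and $\lambda M>1$, and put $\gamma(t)=\min\{t,\sqrt{Mt}\}$. Then
\[
\lambda\,\E\big[((L\wedge M)-1)^2\big]\le\E\big[(\gamma(F)-1)_+^2\big]+\frac{\lambda M}{\lambda M-1}\,\E\big[(1-F)_+^2\big].
\]
\end{lemma}

\subsection{Sources that Attain the Bound}
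The cancellation just described already occurs on three letters.

\begin{example}[Cascade]\label{ex:cascade}
Fix $m\ge1$ and $0<\xi<\delta<1$. Let $\X=\Y=\{0,\dots,m\}$ and $P_X(x)\propto\xi^x$. If $X=0$, let $Y=0$. Otherwise let $Y=X$ with probability $\delta$ and $Y=X-1$ with probability $\bar\delta$.

The number $\sqrt{\lmin}$ is the smallest singular value of the matrix with entries $\sqrt{P_{Y|X}(y|x)P_{X|Y}(x|y)}$, which is bidiagonal. Since $P_{X|Y}(y+1|y)\le\xi/\delta$, its diagonal entries are at least $\sqrt{\delta-\xi}$ and its other entries are at most $\sqrt{\xi/\delta}$. Using the row $x=m$ for an upper bound, we get
\begin{equation}\label{eq:cascade}
\sqrt{\delta-\xi}-\sqrt{\xi/\delta}\ \le\ \sqrt{\lmin}\ \le\ \sqrt{\delta+\xi/\delta}.
\end{equation}

Now take $m=2$, $\xi=\delta^2/\log\frac1\delta$ and $\delta\to0$, so that $\lmin\sim\delta$. Define
\[
Q_X(1)=0,\qquad Q_X(2)=P_X(2)+\tfrac{\delta}{\bar\delta}P_X(1),
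\]
and put the remaining mass on $0$. Then $\kl(Q_X\|P_X)\ge P_X(1)\phi(0)=P_X(1)$. At the output, $F(1)=1$ and $Q_Y(2)\sim\delta^2P_X(1)$, while $\log F(2)\sim\log\frac1\delta$. The letter $0$ contributes $O(\delta^4P_X(1)^2)$ to $\E[\phi(F)]$. Hence \eqref{eq:linear} gives $\pf'(0)\le(1+o(1))\delta^2\log\frac1\delta$, matching Corollary~\ref{cor:slope}.
\end{example}

In this example $L(2)>1/\delta$, so $Q_X$ can be the posterior of $X$ with probability at most $\delta$. To reach a prescribed $r$, we need many such posteriors that average to $P_X$, and we must keep every function of $X$ visible from $Y$. The next lemma serves the second purpose. A function of a set $A\subset[n]$ is called \textit{linear} if it is a linear combination of the indicators $1_{\{i\in A\}}$, $i\in[n]$.

\begin{lemma}\label{lem:mask}
Let $A$ be a uniformly random $w$-subset of $[n]$, where $p=w/n\notin\{0,\frac12,1\}$. There is a channel $P_{Z|A}$ such that $\Pr(i\in A\,|\,Z)=p$ for all $i\in[n]$, and
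\[
\E\big[\E[u(A)|Z]^2\big]\ge\zeta(p)\,\E[u(A)^2],\qquad \zeta(p)\coloneqq\tfrac16(p\wedge\bar p)(1-2p)^2,
\]
for every $u$ orthogonal to all linear functions.
\end{lemma}

We now describe the source. Fix $n$ and $w$ as in the lemma, an integer $\ell$ with $1\le\ell\le n-w$, and positive numbers $\omega,\theta,\nu$ with sum one. Put $\beta=\ell/n$. The alphabet $\X$ is the disjoint union of the $w$-subsets of $[n]$, called \textit{sets}, and the elements of $[n]$, called \textit{points}.
\begin{itemize}
\item With probability $\bar\beta$, $X$ is a uniformly random set $A$, and $T$ is a uniformly random element of $A$.
\item With probability $\beta$, $X$ is a uniformly random point, and $T=X$.
\end{itemize}
The private variable is $Y=(N,Y_N)$. The mode $N\in\{1,2,3\}$ is independent of everything else, and $Y_N$ is drawn from $X$, conditionally independently of $T$, as follows.
\begin{center}
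\begin{tabular}{c|c|c|c}
$N$ & probability & $Y_N$ if $X$ is a set $A$ & $Y_N$ if $X$ is a point $i$\\\hline
$1$ & $\omega$ & uniform $\ell$-subset disjoint from $A$ & uniform $\ell$-subset containing $i$\\
$2$ & $\theta$ & $Z$ from Lemma~\ref{lem:mask} & $\perp$\\
$3$ & $\nu$ & $\perp$ & $i$
\end{tabular}
\end{center}
In the first mode, the sets alone would leak the fact that $T\notin Y_1$. The points cancel this leak exactly. The second mode is also independent of $T$, so only the third mode leaks.

\begin{proposition}\label{prop:source}
For this source, $P_{T|Y=y}$ is a point mass on a set of values $y$ of total probability $\nu\beta$, and is uniform on $[n]$ for all other $y$. Moreover,
\[
I(X;T)\ge\log\frac1p,\qquad I(Y;T)=\nu\beta\log n.
\]
We have $\lmin\ge\lambda$ provided that
\begin{equation}\label{eq:conditions}
\theta\,\zeta(p)\ge\lambda,\qquad \nu>\lambda,\qquad
\beta\ge\lambda\,\frac{\bar p}{p}\left(\frac1\omega+\frac{1}{(n-1)(\nu-\lambda)}\right).
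\end{equation}
\end{proposition}

Take $p\approx e^{-r}$, $\omega\approx1$, $\nu\approx\lambda$, and $n$ a large multiple of $1/\lambda$. Then $\beta\approx\lambda(e^r-1)$ is allowed, which gives the first branch of \eqref{eq:G}. The second branch follows by combining this source with an erasure channel.

\begin{lemma}\label{lem:extend}
For all $r,s\ge0$, we have $\pf_\lambda(r+s)\le\pf_\lambda(r)+\lambda s$.
\end{lemma}

\section{Family of Privacy Funnels}\label{sec:family}
In this section we turn to other measures of information. The proofs are in Appendix~\ref{app:family}. For a convex $f$ with $f(1)=0$, let $D_f(Q\|P)=\E_P[f(Q/P)]$ and $I_f(U;V)=D_f(P_{UV}\|P_UP_V)$. The funnel $\pf^{(f,f)}$ of \cite{AC} is obtained by using $I_f$ in both places in \eqref{eq:PF}. The largest $v$ such that $\pf^{(f,f)}(r)\ge vr$ for all $r$, and its worst-case value, are
\[
v_f(P_{XY})\coloneqq\inf_{\substack{Y\markov X\markov T\\ I_f(X;T)>0}}\frac{I_f(Y;T)}{I_f(X;T)},\qquad
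V_f(\lambda)\coloneqq\inf_{P_{XY}:\ \lmin\ge\lambda}v_f(P_{XY}).
\]
Corollary~\ref{cor:slope} treats $f(t)=t\log t$.

\subsection{Hellinger Divergences}
Let $f_\alpha(t)=\frac{t^\alpha-1}{\alpha-1}$ for $\alpha\in(0,1)\cup(1,\infty)$. The order $\alpha=2$ gives $\chi^2$-information.

\begin{theorem}\label{thm:hellinger}
Let $g(\alpha)=2$ for $0<\alpha<1$ and $g(\alpha)=1+|\alpha-2|$ for $\alpha>1$. There are positive constants $c_\alpha$ and $C_\alpha$, depending only on $\alpha$, such that
\[
c_\alpha\lambda^{g(\alpha)}\le V_{f_\alpha}(\lambda)\le C_\alpha\lambda^{g(\alpha)}\qquad\text{for all }\lambda\in(0,1].
\]
In addition, every source satisfies $v_{f_\alpha}(P_{XY})\le\lmin$.
\end{theorem}

Thus the slopes of any two Hellinger funnels of a source are polynomially related to each other, and to the slope of its Shannon funnel, with no dependence on the alphabets. The next example shows that this fails for bottlenecks. It also supplies the upper bound for $\alpha\ge2$.

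\begin{example}\label{ex:subset}
Let $X$ be uniform on $[n]$, and let $Y$ be a uniformly random $j$-subset containing $X$. Then $Ku(Y)$ is the mean of a sample of size $j$ drawn without replacement, so every zero-mean $u$ satisfies
\[
\E[(Ku)^2]=\frac{n-j}{j(n-1)}\,\E[u^2].
\]
All principal inertia components are therefore at most $1/j$. Nevertheless $\ib'(0)\ge I(X;Y)/H(X)=1-\frac{\log j}{\log n}$, which tends to one as $n\to\infty$.
\end{example}

\subsection{Total Variation}
For total variation the worst case can be found exactly, and it has a threshold.

\begin{theorem}\label{thm:TV}
For $f(t)=|t-1|$ and all $\lambda\in(0,1]$, we have $V_f(\lambda)=(2\lambda-1)_+$.
\end{theorem}

In particular, there are sources with $\lmin\ge\frac12$ whose ratio of leakage to utility is arbitrarily small in total variation. By Corollary~\ref{cor:slope}, the same ratio in mutual information stays above a universal constant for these sources.

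\section{Summary and Concluding Remarks}
We determined, to first order as $\lambda\to0$ and uniformly in $r$, the smallest privacy funnel compatible with $\lmin\ge\lambda$. The marginal leakage starts at $\lambda^2\log\frac1\lambda$, grows exponentially with the released information, and saturates at $\lambda$. We also found the worst-case slope up to constants for Hellinger divergences, and exactly for total variation.

Two questions remain. For fixed $\lambda<1$, we have identified $\pf_\lambda$ only up to a constant factor in $\kappa$. Also, for fixed $r>0$ the sources in Proposition~\ref{prop:source} have $\exp(\Omega(1/\lambda))$ letters, whereas three letters suffice at the origin. We do not know how many letters are needed to attain the sharp constant at a given $r$.

\appendices
\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
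Applying \eqref{eq:lmin} to the indicator of a letter $x$ gives
\[
\lambda P_X(x)\le\sum_yP_Y(y)P_{X|Y}(x|y)^2=P_X(x)\,\E[\pi|X=x].
\]
Since $F(Y)=\E[L(X)|Y]$, we have $\E[F\tau(F)]=\E[L\,\tau(F)]$. Since $L\ge0$, we have $F(y)\ge P_{X|Y}(x|y)L(x)$ for all $x$ and $y$. This proves \eqref{eq:large1}.

If $\tau_0$ is concave and $\tau_0(0)\ge0$, then $\tau_0(\pi t)\ge\pi\tau_0(t)$. Jensen's inequality for the positive part now gives
\[
\E[\tau(\pi L)|X]\ge\big(\E[\pi|X]\,\tau_0(L)-c\big)_+\ge(\lambda\tau_0(L)-c)_+,
\]
which proves \eqref{eq:large2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moderate}]
Put $u=\gamma(L)-1$ and $h=L-\gamma(L)\ge0$. We bound the positive and negative parts of $Ku$ separately. Since $\gamma$ is concave, $Ku\le\gamma(F)-1$. Next, $-Ku=1-F+Kh$, and $-Ku\le1$ because $u\ge-1$. Hence
\[
(-Ku)_+\le(1-F)_++(Kh\wedge1).
\]
We use $(a+b)^2\le\frac{\lambda M}{\lambda M-1}a^2+\lambda Mb^2$ and $(Kh\wedge1)^2\le Kh$. Together with \eqref{eq:lmin} and $\E[Kh]=\E[h]$, this yields
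\[
\lambda\E[u^2]\le\E[(Ku)^2]\le\E\big[(\gamma(F)-1)_+^2\big]+\frac{\lambda M}{\lambda M-1}\E\big[(1-F)_+^2\big]+\lambda M\,\E[h].
\]
It remains to check that $u^2-Mh\ge((L\wedge M)-1)^2$. Where $L\le M$, the two sides are equal. Where $L>M$,
\[
u^2-Mh=(\sqrt{ML}-1)^2-M(L-\sqrt{ML})=(M-2)\sqrt{ML}+1\ge(M-1)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Condition \eqref{eq:kcond} implies $M>e$, so Lemma~\ref{lem:moderate} applies. It also implies $M\ge e^k\cdot3\Lambda(k)/\eta^2\ge3k/\eta$, because $e^k\Lambda(k)\ge k$. Thus $\kappa\le\eta/3$. Define
\[
\sigma=\frac{\lambda\Lambda(k)}{\eta},\qquad c=(1+\eta)\sigma,\qquad
\tau_0(t)=\min\Big\{\sigma t,\ \Lambda(\kappa t)+\frac c\lambda\Big\},\qquad\tau=(\tau_0-c)_+.
\]
The function $\tau_0$ is non-negative, non-decreasing and concave. At $t=M$, both terms of the minimum equal $(1+2\eta)\Lambda(k)/\eta$. The second term is concave and positive at zero, so it is the smaller one for $t\ge M$. Therefore \eqref{eq:large2} gives
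\begin{equation}\label{eq:tail}
\lambda\,\E\big[L\Lambda(\kappa L)1_{\{L>M\}}\big]\le\E[F\tau(F)].
\end{equation}

Let $\Xi(t)=t\Lambda(\kappa t)-2\kappa t+\kappa$. We have $\Xi(t)\le\kappa(t-1)^2$ for all $t$, and $\Xi(t)\le t\Lambda(\kappa t)$ for $t>M$. Multiplying Lemma~\ref{lem:moderate} by $\kappa$ and adding \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:combined}
\lambda\,\E[\Xi(L)]\le\E[\Gamma(F)],\qquad
\Gamma(t)\coloneqq\kappa(\gamma(t)-1)_+^2+\kappa\frac{1+2\eta}{2\eta}(1-t)_+^2+t\tau(t).
\end{equation}
We claim that $\Gamma\le\phi$. By Taylor's formula, the function
\[
\frac{\phi(t)}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,\mathrm{d}s
\]
is non-increasing, with value $\frac12$ at $t=1$. Note also that $\tau(t)\le\sigma(t-1-\eta)_+$. There are three cases.
\begin{itemize}
\item Let $t\le1$. Then $\tau(t)=0$, and $\kappa\le\eta/3$ gives $\Gamma(t)\le\frac12(1-t)^2\le\phi(t)$.

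\item Let $1\le t\le M$. If $v=t-1\ge\eta$, then $t(t-1-\eta)\le v^2+\bar\eta v\le v^2/\eta$. Hence $\Gamma(t)\le(\kappa+\sigma/\eta)(t-1)^2$ throughout this range. By \eqref{eq:kcond},
\[
\kappa+\frac\sigma\eta=\frac1M\Big(k+\frac{(1+2\eta)\Lambda(k)}{\eta^2}\Big)\le\frac{\log M-1}{M}\le\frac{\phi(M)}{(M-1)^2}\le\frac{\phi(t)}{(t-1)^2}.
\]

\item Let $t\ge M$. Then $\kappa(\gamma(t)-1)^2\le kt$. Since $\Lambda'(z)\le1/z$, we also have $\tau(t)\le\tau_0(t)\le\tau_0(M)+\log\frac tM$. By \eqref{eq:kcond},
\[
\Gamma(t)\le t\Big(k+\frac{3\Lambda(k)}{\eta}+\log\frac tM\Big)\le t\log t-t\le\phi(t).
\]
\end{itemize}
The right side of \eqref{eq:combined} is therefore at most $\kl(Q_Y\|P_Y)$. For the left side, the map $s\mapsto\Lambda(\kappa e^s)$ is convex on $\R$, so
\[
\E[\Xi(L)]=\E_{Q_X}\big[\Lambda(\kappa e^{\log L})\big]-\kappa\ \ge\ \Lambda\big(\kappa e^{\kl(Q_X\|P_X)}\big)-\kappa=G_\kappa\big(\kl(Q_X\|P_X)\big).
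\]
This proves \eqref{eq:reverse}. For the last assertion, apply \eqref{eq:reverse} to $Q_X=P_{X|T=t}$, average over $t$, and use the convexity of $G_\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Constants are linear functions of a $w$-subset, so complementation preserves the space of linear functions. We may therefore assume that $p<\frac12$.

We use the spectrum of the Kneser graph \cite{Lovasz}, \cite[Chapter 6]{GM}. The operator that averages a function over the $w$-subsets disjoint from a given one has eigenvalues
\[
(-1)^j\prod_{i=0}^{j-1}\frac{w-i}{n-w-i},\qquad j=0,\dots,w,
\]
and the eigenspaces for $j=0$ and $j=1$ span the linear functions. Let $u$ be orthogonal to the linear functions, with $\E[u(A)^2]=1$. If $(A,A')$ is a uniformly random pair of disjoint $w$-subsets, it follows that
\[
\mu\coloneqq\E[u(A)u(A')]\quad\text{satisfies}\quad|\mu|\le(p/\bar p)^2.
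\]

Put $m=\lfloor1/p\rfloor-1$, so that $\frac1{3p}\le m\le\frac{\bar p}{p}$. Let $(A_0,\dots,A_m)$ be a uniformly random sequence of pairwise disjoint $w$-subsets. Independently, let $J=j$ with probability $p$ for each $j\in[m]$, and $J=0$ otherwise. Define
\[
A=A_J,\qquad Z=(A_1,\dots,A_m).
\]
Then $A$ is uniform, and this joint distribution defines $P_{Z|A}$. If $i$ lies in one of $A_1,\dots,A_m$, then $\Pr(i\in A|Z)=p$. Otherwise $\Pr(i\in A|Z)=(1-mp)\frac{w}{n-mw}=p$.

The sum $S=\sum_{j=1}^mu(A_j)$ is a function of $Z$, and
\[
\E[u(A)S]=m(p+\bar p\mu)\ge mp(1-2p),\qquad \E[S^2]=m+m(m-1)\mu\le2m.
\]
By the Cauchy--Schwarz inequality,
\[
\E\big[\E[u(A)|Z]^2\big]\ge\frac{\E[u(A)S]^2}{\E[S^2]}\ge\frac{mp^2(1-2p)^2}{2}\ge\zeta(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
\textit{Information.} The variable $T$ is uniform on $[n]$ whether $X$ is a set or a point. Hence $I(X;T)=\log n-\bar\beta\log w\ge\log\frac1p$.

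Given $T=t$, the variable $Y_1$ is uniform on the $\ell$-subsets avoiding $t$ with probability $\bar\beta$, and uniform on those containing $t$ with probability $\beta$. Exactly a fraction $\beta$ of all $\ell$-subsets contain $t$. So $Y_1$ is uniform on all $\ell$-subsets and is independent of $T$. The variable $Y_2$ is independent of $T$ because $\Pr(T=t|Z)=p/w=1/n$. Finally, $Y_3$ reveals $T$ if $X$ is a point, and leaves $T$ uniform otherwise. This proves the statements about $P_{T|Y}$ and $I(Y;T)$.

\textit{Spectrum.} For $a,b\in\R^n$, write $\langle a,b\rangle=\frac1n\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. If $a$ and $b$ have zero sum and $B$ is a uniformly random $j$-subset of $[n]$, then
\begin{equation}\label{eq:sampling}
\E\Big[\sum_{i\in B}a_i\sum_{i\in B}b_i\Big]=\frac{j(n-j)}{n-1}\langle a,b\rangle.
\end{equation}
Every $u:\X\to\R$ can be written as
\[
u(A)=c_0+\frac1w\sum_{i\in A}a_i+u_2(A)\quad\text{on sets},\qquad u(i)=c_1+b_i\quad\text{on points},
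\]
where $a$ and $b$ have zero sum and $u_2$ is orthogonal to the linear functions. Put $W=\bar\beta c_0^2+\beta c_1^2+\bar\beta\,\E[u_2(A)^2]$, with $A$ uniform. By \eqref{eq:sampling},
\begin{equation}\label{eq:norm}
\E[u(X)^2]=W+\frac{\bar\beta\,\bar p}{p(n-1)}\|a\|^2+\beta\|b\|^2.
\end{equation}
We bound $E_j\coloneqq\E\big[\E[u(X)|Y_j]^2\big]$ for each mode. In the second mode, the conditional expectation is $c_0+\E[u_2(A)|Z]$ on sets and $c_1$ on points. Lemma~\ref{lem:mask} gives $E_2\ge\zeta(p)W$. In the third mode, $E_3\ge\beta\|b\|^2$.

For the first mode, put $v=b-a$ and $S=\sum_{i\in Y_1}v_i$. We have
\[
\E[S|X=A]=-\frac{\ell}{n-w}\sum_{i\in A}v_i,\qquad \E[S|X=i]=\frac{n-\ell}{n-1}v_i.
\]
The first expression is a zero-mean linear function, so it is orthogonal to $c_0$ and $u_2$. By \eqref{eq:sampling},
\[
\E[u(X)S]=-\frac{\bar\beta\ell}{n-1}\langle a,v\rangle+\frac{\beta(n-\ell)}{n-1}\langle b,v\rangle=\frac{n\beta\bar\beta}{n-1}\|v\|^2,\qquad
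\E[S^2]=\frac{n^2\beta\bar\beta}{n-1}\|v\|^2.
\]
The Cauchy--Schwarz inequality gives $E_1\ge\frac{\beta\bar\beta}{n-1}\|b-a\|^2$.

Let $C_1=\frac{\omega\beta\bar\beta}{n-1}$ and $C_2=(\nu-\lambda)\beta$. Since $\E[(Ku)^2]=\omega E_1+\theta E_2+\nu E_3$, the first two conditions in \eqref{eq:conditions} give
\begin{align*}
\E[(Ku)^2]&\ge\lambda W+\lambda\beta\|b\|^2+C_1\|b-a\|^2+C_2\|b\|^2\\
&\ge\lambda W+\lambda\beta\|b\|^2+\frac{\|a\|^2}{1/C_1+1/C_2}.
\end{align*}
The last step uses $\|a\|\le\|b-a\|+\|b\|$ and the Cauchy--Schwarz inequality. By the third condition,
\[
\frac{\lambda\bar\beta\,\bar p}{p(n-1)}\Big(\frac1{C_1}+\frac1{C_2}\Big)=\frac{\lambda\bar p}{\beta p}\Big(\frac1\omega+\frac{\bar\beta}{(n-1)(\nu-\lambda)}\Big)\le1.
\]
Comparing with \eqref{eq:norm}, we conclude that $\E[(Ku)^2]\ge\lambda\E[u^2]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Let $Y'\markov X'\markov T'$ satisfy $\lmin(P_{X'Y'})\ge\lambda$ and $I(X';T')\ge r$. Independently, let $X''$ be uniform on $[m]$, and let $Y''$ equal $X''$ with probability $\lambda$ and $\perp$ otherwise. This second source has $\lmin=\lambda$.

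Let $U$ be an independent bit with $\Pr(U=1)=q\coloneqq s/(\log m-r)$, where $m$ is large. Put $(X,Y)=((0,X'),(0,Y'))$ if $U=0$, and $(X,Y)=((1,X''),(1,Y''))$ if $U=1$. In both cases put $T=(T',X'')$. Then $Y\markov X\markov T$. Since $Y$ reveals $U$, the operator $K$ is block diagonal and $\lmin(P_{XY})\ge\lambda$. Since $T$ is independent of $U$,
\[
I(X;T)=\bar q\,I(X';T')+q\log m\ge r+s,\qquad I(Y;T)=\bar q\,I(Y';T')+\lambda q\log m.
\]
As $m\to\infty$ we have $q\log m\to s$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Lower bound.} The choice $\eta=1$ and $k=\frac14\log\frac3{e\lambda}$ satisfies \eqref{eq:kcond}, because $\Lambda(k)\le k$. It gives $\kappa=\frac\lambda{12}\log\frac3{e\lambda}$. For small $\lambda$, put $z=\log\frac1\lambda$, $\eta=z^{-1/4}$ and $k=z-z^{3/4}$. Then \eqref{eq:kcond} holds once $z$ is large, since $3\sqrt z\,(1+\log z)\le z^{3/4}-1$ eventually. This gives $\kappa=(1-O(z^{-1/4}))\lambda z$. Let $\kappa_-(\lambda)$ be the larger of the available values, and apply Theorem~\ref{thm:reverse}.

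\textit{Upper bound.} Since $\pf_\lambda(0)=0$, Lemma~\ref{lem:extend} gives $\pf_\lambda\le\lambda G_1$. Let $\kappa_+(\lambda)$ be the least $\kappa\le1$ such that $\pf_\lambda\le\lambda G_\kappa$ on $[0,\infty)$. Then $\kappa_+\ge\kappa_-$. It remains to show that $\limsup_{\lambda\to0}\kappa_+/\kappa_0\le1$, where $\kappa_0=\lambda\log\frac1\lambda$.

Fix $\eps\in(0,\frac1{10})$. Below, $\lambda$ is smaller than a threshold that depends only on $\eps$, and $C,C'$ are universal constants. Consider first $\eps\le r\le\log\frac1{\kappa_0}$, and put $\rho=e^r-1\ge\eps$. To keep $p$ away from $\frac12$, choose $\rho'\in\{\rho,(1+\eps)^3\rho\}$ so that the interval $[\rho',(1+\eps)\rho']$ is disjoint from $(\frac1{1+\eps},1+\eps)$. Set
\[
n=\Big\lceil\frac1{\eps^2\lambda}\Big\rceil+1,\qquad w=\Big\lfloor\frac{n}{1+\rho'}\Big\rfloor.
\]
We have $n/(1+\rho')\ge\frac12\log\frac1\lambda$, which tends to infinity uniformly in $r$. Since $\rho'\ge\eps$, it follows that $\bar p/p=n/w-1$ lies in $[\rho',(1+\eps)\rho']$. Consequently,
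\[
\log\tfrac1p\ge r,\qquad p\ge\tfrac{\kappa_0}{2},\qquad\bar p\ge\tfrac\eps2,\qquad|1-2p|\ge\tfrac\eps3,
\]
and so $\zeta(p)\ge\eps^2\kappa_0/108$. Now set
\[
\theta=\eps,\qquad\nu=(1+\eps)\lambda,\qquad\omega=1-\theta-\nu,\qquad\ell=\Big\lceil(1+4\eps)\,n\lambda\frac{\bar p}{p}\Big\rceil.
\]
The first condition in \eqref{eq:conditions} holds because $\kappa_0/\lambda\to\infty$, and the second is clear. The third holds because $1/\omega\le1+3\eps$ and $(n-1)(\nu-\lambda)\ge1/\eps$.

The number rounded up in the definition of $\ell$ is at least $1/\eps$. Therefore
\[
\beta\le(1+\eps)^5(1+4\eps)\lambda\rho.
\]
As $\lambda\rho\le1/\log\frac1\lambda$, we have $\beta\le\eps/2\le\bar p$, which is the requirement $\ell\le n-w$. Finally, $\log n\le(1+\eps)\log\frac1\lambda$. Proposition~\ref{prop:source} now gives
\begin{equation}\label{eq:upper}
\pf_\lambda(r)\le\nu\beta\log n\le(1+C\eps)\,\lambda\kappa_0(e^r-1).
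\end{equation}

For $r<\eps$, take the source and representation constructed for the value $\eps$, and erase $T$ independently with probability $1-r/\eps$. Both informations are multiplied by $r/\eps$. Since $\frac r\eps(e^\eps-1)\le(1+\eps)(e^r-1)$, the bound \eqref{eq:upper} extends to all $r\le\log\frac1{\kappa_0}$ with $C'$ in place of $C$.

Put $\kappa=(1+C'\eps)\kappa_0$. We have shown that $\pf_\lambda(r)\le\lambda G_\kappa(r)$ for $r\le\log\frac1\kappa$. Beyond this point $G_\kappa$ has slope one, so Lemma~\ref{lem:extend} extends the inequality to all $r$. Thus $\kappa_+\le(1+C'\eps)\kappa_0$ for all small $\lambda$, and $\eps$ was arbitrary.
\end{proof}

\section{Proofs from Section~\ref{sec:family}}\label{app:family}
The quantity $I_f(X;T)$ is the average of $D_f(P_{X|T=t}\|P_X)$ over $t$, and similarly for $Y$. For the lower bounds it therefore suffices to compare $D_f(Q_Y\|P_Y)$ with $D_f(Q_X\|P_X)$ for an arbitrary $Q_X$.

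\begin{proof}[Proof of Theorem~\ref{thm:hellinger}]
\textit{Lower bound.} Put $s=\max\{\alpha,1\}$, so that $g(\alpha)=1+|s-2|$, and let
\[
\psi(t)=(t-1)^2\max\{1,t\}^{s-2}.
\]
The ratio of $f_\alpha(t)-f_\alpha'(1)(t-1)$ to $\psi(t)$ extends to a positive continuous function on $[0,\infty)$, with a positive finite limit at infinity. So it suffices to bound $\E[\psi(L)]$ by a constant multiple of $\lambda^{-g(\alpha)}d$, where $d=\E[\psi(F)]$. Take $M=4/\lambda$, and note that $\psi(t)\le t^s\le4\psi(t)$ for $t\ge2$.

Suppose first that $s\le2$. Then $(\gamma(t)-1)_+^2\le4M^{2-s}\psi(t)$ for all $t$; for $t\ge M$ this follows from $Mt\le M^{2-s}t^s$. The two terms on the right in Lemma~\ref{lem:moderate} are supported on disjoint events, and $\psi(t)\le(t-1)^2$. Hence
\[
\E\big[\psi(L)1_{\{L\le M\}}\big]\le4M^{2-s}d/\lambda\le16\lambda^{s-3}d.
\]
Next apply \eqref{eq:large2} with $\tau_0(t)=\min\{M^{s-2}t,\,t^{s-1}\}$ and $c=2M^{s-2}$. The function $\tau$ vanishes on $[0,2]$, so $t\tau(t)\le4\psi(t)$ for all $t$. For $t\ge M$ we have $\lambda\tau_0(t)-c\ge\frac\lambda2t^{s-1}$. Therefore $\E[\psi(L)1_{\{L>M\}}]\le8d/\lambda$, and in total $\E[\psi(L)]\le24\lambda^{s-3}d$.

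Suppose now that $s\ge2$. Then $(t-1)^2\le\psi(t)$, and Lemma~\ref{lem:moderate} gives
\[
\E\big[\psi(L)1_{\{L\le M\}}\big]\le M^{s-2}\cdot\frac{4d}{3\lambda}\le4^{s-1}\lambda^{1-s}d.
\]
Apply \eqref{eq:large1} with the convex function $\tau(t)=(t-2)_+^{s-1}$. By Jensen's inequality,
\[
4d\ge\E[F\tau(F)]\ge\E[L\,\tau(\lambda L)]\ge(\lambda/2)^{s-1}\,\E\big[\psi(L)1_{\{L>M\}}\big].
\]
Adding the two estimates proves the lower bound.

\textit{Upper bound for $\alpha<2$.} Since $V_f\le1$, we may assume that $\lambda\le1/648$. Use Proposition~\ref{prop:source} with
\[
n=3\lceil1/\lambda\rceil,\qquad p=\tfrac13,\qquad\ell=30,\qquad\theta=\tfrac14,\qquad\nu=2\lambda.
\]
Here $\zeta(p)=1/162$, $\omega\ge\frac12$, $(n-1)\lambda\ge2$ and $5\lambda\le\beta\le10\lambda$, so \eqref{eq:conditions} holds. From the conditional distributions of $T$ given $X$ and given $Y$,
\[
I_{f_\alpha}(X;T)\ge\bar\beta\,\frac{3^{\alpha-1}-1}{\alpha-1},\qquad
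I_{f_\alpha}(Y;T)=\nu\beta\,\frac{n^{\alpha-1}-1}{\alpha-1}\le\frac{20\lambda^2n^{s-1}}{|\alpha-1|}.
\]
The ratio is at most $C_\alpha\lambda^{3-s}$.

\textit{Upper bound for $\alpha\ge2$.} In Example~\ref{ex:subset}, take $j=\lfloor\frac12(1+\frac1\lambda)\rfloor\ge\frac1{4\lambda}$ and $n=2j$. Then $\lmin=\frac1{2j-1}\ge\lambda$. For $T=X$,
\[
\frac{I_{f_\alpha}(Y;T)}{I_{f_\alpha}(X;T)}=\frac{(n/j)^{\alpha-1}-1}{n^{\alpha-1}-1}\le j^{1-\alpha}\le(4\lambda)^{\alpha-1}.
\]

\textit{The bound $v_{f_\alpha}\le\lmin$.} The operator $K$ is a contraction that preserves constants and means, so the minimum in \eqref{eq:lmin} is attained by a zero-mean $u$. Let $T$ be a uniform sign with $P_{X|T=\pm1}=(1\pm\eps u)P_X$. As $\eps\to0$, a second-order expansion of $f_\alpha$ at $1$ shows that $I_{f_\alpha}(Y;T)/I_{f_\alpha}(X;T)\to\lmin$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TV}]
Put $u=L-1$, and let $X'$ be drawn from $P_{X|Y}(\cdot|Y)$, conditionally independently of $X$. By Lemma~\ref{lem:large}, $\Pr(X'=X|X)=\E[\pi|X]\ge\lambda$. Therefore
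\[
D_f(Q_Y\|P_Y)=\E|Ku|\ \ge\ \E\big[u(X)\,\mathrm{sgn}\,u(X')\big]\ \ge\ (\lambda-\bar\lambda)\,\E|u|=(2\lambda-1)D_f(Q_X\|P_X).
\]
This proves the lower bound, and it settles the case $\lambda=1$.

For $\lambda<1$, take the cascade of Example~\ref{ex:cascade} with $m$ even and $\max\{\lambda,\frac12\}<\delta<1$. By \eqref{eq:cascade}, $\lmin\ge\lambda$ once $\xi$ is small enough. Let $\mu(0)=0$ and $\mu(x)=(-1)^x$ for $x\in[m]$. This signed measure has total mass zero and $\ell_1$-norm $m$. Its image under the channel has absolute value $\bar\delta$ at $0$, $\delta$ at $m$, and $2\delta-1$ at every other letter. If $T$ is a uniform sign with $P_{X|T=\pm1}=P_X\pm\eps\mu$ for small $\eps>0$, then
\[
\frac{I_f(Y;T)}{I_f(X;T)}=\frac{(m-1)(2\delta-1)+1}{m}.
\]
Letting $m\to\infty$ and $\delta\downarrow\max\{\lambda,\frac12\}$ completes the proof.
\end{proof}

\end{document}
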